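\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Etr}{\mathbb{E}\circ\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}
\title[Maximum moments of order between two and three]{Maximum moments of order between two and three for sums of independent random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Boedihardjo proved that random multiples of the identity maximize the integer moments of a sum of independent positive semidefinite $n\times n$ matrices with $\|X_k\|\leq1$ and $\|\E X_k\|=\alpha$. We study the orders $2<p<3$, the only real orders $p\geq1$ at which this fails. For identically distributed summands and $\alpha\leq1/n$, the unique maximizing law is a mixture of zero and a uniformly random rank one projection. For $n\geq3$ the threshold $1/n$ is sharp. For independent summands of unrestricted dimension, we find the maximum normalized moment when $\alpha=1/2$. We also find the leading term of its excess over the scalar value, as the number of summands grows, when $1/\alpha\geq2$ is an integer or a Jones index $4\cos^2(\pi/m)$.
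\end{abstract}
\maketitle

\section{Main results}

\begin{theorem}\label{haar}
Let $2<p<3$ and $n,N\geq2$. Let $L>0$ and $0<\alpha\leq\frac1n$. Suppose that $X_1,\ldots,X_N$ are independent, identically distributed, positive semidefinite complex $n\times n$ random matrices with $\|X_k\|\leq L$ and $\|\E X_k\|=\alpha L$. Then
\[\Etr\left(\sum_{k=1}^NX_k\right)^p\leq\Etr\left(\sum_{k=1}^NL\xi_ku_ku_k^*\right)^p,\]
where $u_k$ is uniform on the unit sphere of $\mathbb{C}^n$, $\xi_k\in\{0,1\}$ has mean $n\alpha$, and all these variables are independent. Equality holds if and only if $X_1$ has the same law as $L\xi_1u_1u_1^*$.
\end{theorem}

For integer $p$, Boedihardjo \cite[Theorem 1.1]{Bo} solved this problem for all independent summands with $\|X_k\|\leq L_k$ and $\|\E X_k\|=\alpha_kL_k$. There the maximum occurs when $X_k\in\{0,L_kI\}$. A recent inequality of Kumar and Meka \cite[Theorem 9]{KM} extends his theorem to all $p\in[1,2]\cup[3,\infty)$. Indeed, for $Y\geq0$ and a projection $P$ it gives
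\[\tr(Y+LP)^p\leq\tr Y^p+\tr P\big((Y+LI)^p-Y^p\big),\]
so after the reduction to projections in Lemma \ref{proj}, the summands can be replaced one at a time as in \cite{Bo}. For $2<p<3$ their inequality is reversed, as is Hein\"avaara's comparison of classical and free convolution \cite{He}. These results point to a noncommuting maximizer, but give no upper bound. Theorem \ref{haar} identifies the maximizer and shows that the theorem of \cite{Bo} fails for every $2<p<3$ and all $n,N\geq2$. Its range includes the parameters $N=n$, $\alpha=\frac1n$ of the example in \cite{Bo}.

The threshold $\frac1n$ cannot be raised when $n\geq3$, because the maximizers lose their symmetry beyond it.

\begin{theorem}\label{break}
Let $2<p<3$, $n\geq3$ and $\frac1n<\alpha<1-\frac1n$. For all sufficiently large $N$, no law invariant under unitary conjugation maximizes $\Etr(X_1+\ldots+X_N)^p$ over independent, identically distributed, positive semidefinite $n\times n$ matrices with $\|X_k\|\leq1$ and $\|\E X_k\|=\alpha$.
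\end{theorem}

The next two results do not assume identical distributions.

\begin{theorem}\label{half}
Let $2<p<3$ and $L_1,\ldots,L_N>0$. Put $\ell=\frac12\sum_kL_k$ and $s=\frac12(\sum_kL_k^2)^{1/2}$. If $X_1,\ldots,X_N$ are independent, positive semidefinite $n\times n$ random matrices with $\|X_k\|\leq L_k$ and $\|\E X_k\|=\frac12L_k$, then
\[\Etr\left(\sum_{k=1}^NX_k\right)^p\leq\frac n2\big((\ell-s)^p+(\ell+s)^p\big).\]
When $2^{\lfloor N/2\rfloor}$ divides $n$, equality is attained by $X_k=\frac12L_k(I+\epsilon_k\Gamma_k)$, where the $\Gamma_k$ are anticommuting Hermitian unitaries and the $\epsilon_k$ are independent uniform signs.
\end{theorem}

Let $K_p(N,\alpha)$ be the supremum of $\frac1n\Etr(X_1+\ldots+X_N)^p$ over all $n$ and all independent, positive semidefinite $n\times n$ matrices with $\|X_k\|\leq1$ and $\|\E X_k\|=\alpha$. Let $B$ be binomial with parameters $N,\alpha$. By the discussion above, $K_p(N,\alpha)=\E B^p$ for every $p\geq1$ outside $(2,3)$.

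\begin{theorem}\label{excess}
Let $0<\alpha<1$ and $\beta=\min(\alpha,1-\alpha)$. There is a number $\rho(\alpha)\in[1,\frac1{1-\beta}]$ such that for every $2<p<3$, as $N\to\infty$,
\[K_p(N,\alpha)=\E B^p+\rho(\alpha)\left|\binom p4\right|(1-\alpha)^2(N\alpha)^{p-2}+O(N^{p-5/2}).\]
Moreover,
\begin{enumerate}
\item $\rho(\alpha)=\frac1{1-\beta}$ if $1/\beta$ is an integer or equals $4\cos^2(\pi/m)$ for an integer $m\geq4$;
\item $\rho(\alpha)<\frac1{1-\beta}$ if $0.46\leq\beta<\frac12$.
\end{enumerate}
\end{theorem}

The lower bound $\rho\geq1$ comes from uniformly random projections of large dimension, which are asymptotically free. So in case (1) the largest excess is strictly greater than the one given by free independence. The value $\frac1{1-\beta}$ is attained at $\beta=\frac12$ and at $\beta=\frac{3-\sqrt5}2$, but by (2) it is missed on an interval between them. We do not determine $\rho(\alpha)$ for the remaining $\alpha$, nor the exact maximum for arbitrary $n,N,\alpha_k$.

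\section{Proof of the main results}

Throughout, $2<p<3$, matrices are complex and projections are orthogonal. We write $\tau=\frac1n\tr$ and $\|A\|_2=\tau(A^*A)^{1/2}$. A law is called invariant if it is preserved by every unitary conjugation, and $\sigma_r$ is the invariant law on projections of rank $r$. The constants $C$ and those in $O(\cdot)$ depend only on $p$ and $\alpha$.

\begin{lemma}[\cite{Ca}, Section 2]\label{standard}
On positive semidefinite matrices, $A\mapsto\tr A^p$ is strictly convex and strictly increasing, and $A\mapsto A^{p-1}$ is convex in the semidefinite order.
\end{lemma}

\begin{lemma}[Jones, \cite{Jo}, Section 4]\label{jones}
Let $1/\alpha=4\cos^2(\pi/m)$ for an integer $m\geq4$. There are projections $e_1,e_2,\ldots$ in a von Neumann algebra with a faithful tracial state $\tau$ such that $\tau(e_k)=\alpha$, $e_ke_{k\pm1}e_k=\alpha e_k$, and $e_je_k=e_ke_j$ for $|j-k|\geq2$. Any finitely many of them generate a finite dimensional algebra.
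\end{lemma}

\begin{lemma}\label{proj}
Let $0\leq X_k\leq I$ be independent random matrices. Let $P_k$ be the spectral projection of $X_k$ for $(U_k,1]$, where the $U_k$ are uniform on $(0,1)$ and independent of each other and of the $X_k$. Then $\E(P_k\mid X_k)=X_k$ and, for all $L_k>0$,
\[\Etr\Big(\sum_kL_kX_k\Big)^p\leq\Etr\Big(\sum_kL_kP_k\Big)^p.\]
Equality holds only if $X_k=P_k$ almost surely for every $k$.
\end{lemma}
\begin{proof}
The first assertion follows from the spectral theorem. The others follow from the conditional Jensen inequality and strict convexity, since a sum of independent random matrices is constant only if each term is.
\end{proof}

\begin{lemma}\label{log}
Let $S=\sum_{k=1}^NP_k$ and $T=\sum_{k=1}^NQ_k$ be two sums of independent random projections with $\E P_k=\E Q_k$ for all $k$. Then $\Etr T^p-\Etr S^p$ equals
\[\frac{p\sin\pi p}{\pi}\int_0^\infty\big(\E\log\det(cI+T)-\E\log\det(cI+S)\big)c^{p-1}\,dc.\]
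\end{lemma}
\begin{proof}
Note that $\sin\pi p>0$. For $x\geq0$, the beta integral gives
\begin{equation}\label{beta}
x^p=\frac{\sin\pi p}{\pi}\int_0^\infty\frac{x^3}{x+c}\,c^{p-3}\,dc.
\end{equation}
Dividing by $x$ and integrating in $x$, we get
\[x^p=\frac{p\sin\pi p}{\pi}\int_0^\infty\left(\log\Big(1+\frac xc\Big)-\frac xc+\frac{x^2}{2c^2}\right)c^{p-1}\,dc,\]
with a nonnegative integrand. Apply this to the eigenvalues of $S$ and $T$ and subtract. With $M_k=\E P_k$, we have $\Etr S=\sum_k\tr M_k$ and $\Etr S^2=\sum_k\tr M_k+\sum_{j\neq k}\tr M_jM_k$. The same holds for $T$, so the linear and quadratic terms cancel.
\end{proof}

Let $\Omega$ be the compact set of $n\times n$ projections of rank at most one.

\begin{lemma}\label{split}
Let $P$ be a random projection with $\Etr P\leq1$. There is a random $Q\in\Omega$ such that $\E Q=\E P$ and
\[\E\log\det(A+P)\leq\E\log\det(A+Q)\]
for every positive definite $A$. It can be chosen so that, if its law is invariant, then $P$ and $Q$ have the same law.
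\end{lemma}
\begin{proof}
Let $r$ be the rank of $P$. Choose measurably an orthonormal basis $v_1,\ldots,v_r$ of the range of $P$ such that the first coordinate of $v_1$ vanishes whenever $r\geq2$. Since $\E r\leq1$, the formula
\[\E f(Q)=(1-\E r)f(0)+\E\sum_{i=1}^rf(v_iv_i^*)\]
defines a law on $\Omega$, and $\E Q=\E P$. Let $V$ have columns $v_1,\ldots,v_r$. By Hadamard's inequality,
\[\frac{\det(A+P)}{\det A}=\det(I_r+V^*A^{-1}V)\leq\prod_{i=1}^r(1+v_i^*A^{-1}v_i)=\prod_{i=1}^r\frac{\det(A+v_iv_i^*)}{\det A}.\]
Taking logarithms and expectations proves the inequality. An invariant law gives no mass to the nonzero $Q$ with $Q_{11}=0$. So invariance forces $r\leq1$ almost surely, and then $Q$ has the law of $P$.
\end{proof}

The next lemma uses the principle that conditional positive definiteness in two of the variables makes a multivariate energy convex; see Bilyk et al.\ \cite[Corollary 3.7 and Theorem 5.1]{BFG}.

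\begin{lemma}\label{concave}
Let $N\geq2$, $c>0$ and $0<\alpha\leq\frac1n$. Among the laws $\mu$ on $\Omega$ with mean $\alpha I$, the functional
\[\Phi(\mu)=\int\log\det(cI+Q_1+\ldots+Q_N)\,d\mu(Q_1)\ldots d\mu(Q_N)\]
has the unique maximizer $(1-n\alpha)\sigma_0+n\alpha\sigma_1$.
\end{lemma}
\begin{proof}
Let $\mu_0\neq\mu_1$ be laws on $\Omega$. Put $\eta=\mu_1-\mu_0$ and $\mu_t=\mu_0+t\eta$. Then
\[\frac{d^2}{dt^2}\Phi(\mu_t)=N(N-1)\,\E\iint\log\det(A+Q+Q')\,d\eta(Q)\,d\eta(Q'),\]
where $A-cI$ is a sum of $N-2$ independent samples from $\mu_t$. Fix $A$ and put $\widehat Q=A^{-1/2}QA^{-1/2}/(1+\tr A^{-1}Q)$. Since $Q$ and $Q'$ have rank at most one,
\[\det(A+Q+Q')=\det A\,(1+\tr A^{-1}Q)(1+\tr A^{-1}Q')(1-\tr\widehat Q\widehat Q'),\]
and $0\leq\tr\widehat Q\widehat Q'\leq(1+c)^{-2}$. Only the last factor contributes to the double integral, because $\eta(\Omega)=0$. Expanding its logarithm gives
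\[\iint\log\det(A+Q+Q')\,d\eta\,d\eta=-\sum_{j=1}^\infty\frac1j\tr\left(\int\widehat Q^{\otimes j}\,d\eta(Q)\right)^2\leq0.\]
If this were zero, $\eta$ would annihilate every polynomial in the entries of $\widehat Q$. The map $Q\mapsto\widehat Q$ is continuous and injective on $\Omega$, so the Stone--Weierstrass theorem would give $\eta=0$. Hence $\Phi$ is strictly concave.

The laws with mean $\alpha I$ form a weakly compact convex set on which $\Phi$ is continuous, so there is exactly one maximizer. Unitary conjugation preserves both this set and $\Phi$. Thus the maximizer is invariant, and only one invariant law on $\Omega$ has mean $\alpha I$.
\end{proof}

For large $N$, the moments are governed by commutators.

\begin{lemma}\label{expand}
Let $0<\alpha<1$. Let $P_1,\ldots,P_N$ be independent random projections with means $M_k\leq\alpha I$. Put $Y=\sum_k(P_k-M_k)$ and $\delta=\sum_k\tau(\alpha I-M_k)$. Then
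\begin{align*}
\E\tau(N\alpha I+Y)^p=\E B^p&+\left|\binom p4\right|(N\alpha)^{p-4}\sum_{j<k}\E\|[P_j,P_k]\|_2^2\\
&+O(N^{p-2}\delta+N^{p-5/2}).
\end{align*}
\end{lemma}
\begin{proof}
Put $Y_k=P_k-M_k$, so that $\|Y_k\|\leq1$. A product of the $Y_k$ in which some index occurs exactly once has mean zero. Hence $\E\tau Y^6=O(N^3)$ and $\E\tau|Y|^5=O(N^{5/2})$. We have $N\alpha I+Y\geq0$, and $(1+x)^p=\sum_{i=0}^4\binom pix^i+O(|x|^5)$ on $[-1,\infty)$. Therefore
\[\E\tau(N\alpha I+Y)^p=\sum_{i=0}^4\binom pi(N\alpha)^{p-i}\,\E\tau Y^i+O(N^{p-5/2}).\]
The same formula holds for $\E B^p$, with $y=B-N\alpha$ in place of $Y$. For $i=1,2,3$ we have $\E\tau Y^i=\sum_k\E\tau Y_k^i$, while
\[\E\tau Y^4=\sum_k\E\tau Y_k^4+\sum_{j<k}\Big(6\tau\big((M_j-M_j^2)(M_k-M_k^2)\big)-\E\|[Y_j,Y_k]\|_2^2\Big).\]
Let $\delta_k=\tau(\alpha I-M_k)$. Then $\E\tau P_k=\alpha-\delta_k$, and $|\tau(A(\alpha I-M_k))|\leq\|A\|\delta_k$ for every $A$. So replacing $M_k$ by $\alpha I$ in any of these terms changes it by $O(\delta_k)$. It follows that $\E\tau Y=\E y=0$, that $\E\tau Y^i=\E y^i+O(\delta)$ for $i=2,3$, and that
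\[\E\tau Y^4=\E y^4-\sum_{j<k}\E\|[P_j,P_k]\|_2^2+O(N\delta).\]
Since $\binom p4<0$, the lemma follows.
\end{proof}

For a finite signed measure $\mu$ on $n\times n$ projections, put
\begin{equation}\label{energy}
\cE(\mu)=\iint\|[P,Q]\|_2^2\,d\mu\,d\mu=2\iint\big(\tau(PQ)-\tau(PQPQ)\big)\,d\mu\,d\mu.
\end{equation}
Let $\gamma(\alpha)$ be the supremum of $\cE(\mu)$ over all $n$ and all laws $\mu$ with mean $\alpha I$.

\begin{lemma}\label{invariant}
Let $n\geq2$, and let $P$ be a random projection of rank $r$ with invariant law $\mu$. For every fixed projection $Q$ of rank $r'$,
\[\E\|[P,Q]\|_2^2=\frac{2r'(n-r')\,\E[r(n-r)]}{n^2(n^2-1)}.\]
In particular, $\cE(\mu)=2(\E[r(n-r)])^2/(n^2(n^2-1))$.
\end{lemma}
\begin{proof}
Unitary conjugation acts irreducibly on the real space of traceless Hermitian matrices, whose dimension is $n^2-1$. So $P-\tau(P)I$ has the same second moment in every direction of this space, and the total is $\E[r(n-r)]/n^2$. For Hermitian $A$, the number $\|[A,Q]\|_2$ is the norm of the off-diagonal part of $A$ relative to $Q$. These parts form a subspace of real dimension $2r'(n-r')$.
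\end{proof}

\begin{lemma}\label{robust}
Let $0<\alpha<1$. Every law $\mu$ on $n\times n$ projections, with mean $M$, satisfies
\[\cE(\mu)\leq\gamma(\alpha)+C\|M-\alpha I\|_2.\]
The same holds in any finite dimensional $C^*$-algebra with a tracial state $\tau$.
\end{lemma}
\begin{proof}
Let $f(t)=\min\{\frac\alpha t,\frac{1-\alpha}{1-t}\}$ on $[0,1]$, so that $0\leq1-f(t)\leq C|t-\alpha|$. Put $G=f(M)^{1/2}$ and $F=\alpha I-MG^2$. Then $0\leq F\leq I-G^2$. If $P$ has law $\mu$, the matrix $X=GPG+F$ satisfies
\[0\leq X\leq I,\qquad\E X=\alpha I,\qquad\|X-P\|_2\leq C\|M-\alpha I\|_2.\]
Let $X'$ be an independent copy of $X$. Passing to the projections of Lemma \ref{proj} and using Jensen's inequality gives $\E\|[X,X']\|_2^2\leq\gamma(\alpha)$. On pairs of contractions, $\|[X,X']\|_2^2$ is Lipschitz for $\|\cdot\|_2$ with an absolute constant. This proves the first assertion. A tracial state on a direct sum of matrix algebras is a convex combination of their normalized traces. So the second assertion follows by averaging and the concavity of the square root.
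\end{proof}

\begin{proof}[Proof of Theorem \ref{haar}]
By scaling, take $L=1$. We change the common law of the summands four times, and no change decreases the $p$th moment.

First replace $X_k$ by the projection $P_k$ of Lemma \ref{proj}. Its mean $M$ satisfies $M\leq\alpha I$, so $\Etr P_k\leq n\alpha\leq1$.

Next replace $P_k$ by the matrix $Q_k\in\Omega$ of Lemma \ref{split}. Doing this for one $k$ at a time, conditionally on the other summands, shows that $\E\log\det(cI+\sum_kP_k)\leq\E\log\det(cI+\sum_kQ_k)$ for all $c>0$. By Lemma \ref{log}, the $p$th moment does not decrease.

Third, write $\alpha I-M=\sum_id_iw_iw_i^*$ with unit vectors $w_i$ and $d_i\geq0$. Since
\[\mathbb{P}(Q_k=0)=1-\tr M\geq n\alpha-\tr M=\sum_id_i,\]
we can move mass $d_i$ from $0$ to $w_iw_i^*$ for each $i$. The new law has mean $\alpha I$. By Lemma \ref{standard}, the moment strictly increases unless $M=\alpha I$.

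Finally, replace the law by $(1-n\alpha)\sigma_0+n\alpha\sigma_1$, which is the law of $\xi_1u_1u_1^*$. By Lemmas \ref{log} and \ref{concave}, the moment strictly increases unless the law is unchanged. This proves the inequality.

If equality holds, the first step gives $X_k=P_k$, and the last two show that $Q_k$ has the law of $\xi_1u_1u_1^*$. This law is invariant, so by Lemma \ref{split} it is also the law of $P_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{break}]
An admissible invariant law has mean $\alpha I$, and the construction in Lemma \ref{proj} preserves invariance. So it suffices to beat all invariant laws on projections with mean $\alpha I$. By Lemma \ref{invariant} and the concavity of $r(n-r)$, the largest value of $\cE$ among them is attained by the law $\mu_0$ carried by the ranks $\lfloor n\alpha\rfloor$ and $\lceil n\alpha\rceil$. The error in Lemma \ref{expand} is uniform over laws. Applying that lemma with $\delta=0$, we need only find one law $\mu$ with mean $\alpha I$ and $\cE(\mu)>\cE(\mu_0)$.

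We construct a signed measure $\eta$ with bounded density with respect to $\mu_0$ and mass zero on each rank, such that $\int P\,d\eta=0$ and $\cE(\eta)>0$. For small $t>0$, the measure $\mu_0+t\eta$ is then a law with mean $\alpha I$. The mixed term in its energy vanishes by Lemma \ref{invariant}, so $\cE(\mu_0+t\eta)=\cE(\mu_0)+t^2\cE(\eta)$, as required.

Suppose that $n\geq4$. Then $\mu_0$ charges some rank $r$ with $2\leq r\leq n-2$. The minor $g(P)=P_{13}P_{24}-P_{14}P_{23}$ equals $\frac14$ at the rank $r$ projection
\[\frac12\begin{pmatrix}I_2&I_2\\I_2&I_2\end{pmatrix}\oplus I_{r-2}\oplus0.\]
Put $\kappa=\int|g|^2\,d\sigma_r>0$ and $d\eta=\operatorname{Re}g\,d\sigma_r$. Conjugation by diagonal unitaries shows that $\bar g$ and $\bar gP_{ab}$ have integral zero. So does $\bar gP_{ab}P_{cd}$, unless $\{a,c\}=\{1,2\}$ and $\{b,d\}=\{3,4\}$. Exchanging the coordinates $3$ and $4$ gives
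\[\int\bar gP_{13}P_{24}\,d\sigma_r=-\int\bar gP_{14}P_{23}\,d\sigma_r=\frac\kappa2.\]
Since $\tr PQPQ=\sum P_{ab}Q_{bc}P_{cd}Q_{da}$, we obtain
\[\int\overline{g(P)}\,\tr(PQPQ)\,d\sigma_r(P)=-\kappa\,\overline{g(Q)}.\]
Thus $\eta$ has mass and mean zero, and \eqref{energy} gives $\cE(\eta)=\frac{2\kappa}n\int(\operatorname{Re}g)^2\,d\sigma_r>0$.

Suppose that $n=3$. Then $\mu_0$ charges both of the ranks $1$ and $2$. Let $h(P)=\tr HP$, where $H\neq0$ is traceless and Hermitian, and put $d\eta_1=h\,d\sigma_1$. Let $\eta$ be the sum of $\eta_1$ and its image under $P\mapsto I-P$. Then $\eta$ has mass zero on each rank, $\int P\,d\eta=0$ and $\cE(\eta)=4\cE(\eta_1)$. Recall that $\int P^{\otimes j}\,d\sigma_1$ is the sum of the $j!$ permutations of the tensor factors, divided by $3\cdot4\cdots(j+2)$. For $Q$ of rank one, this yields
\[\int h(P)\tr(PQ)\,d\sigma_1(P)=\frac{h(Q)}{12},\qquad\int h(P)(\tr PQ)^2\,d\sigma_1(P)=\frac{h(Q)}{15}.\]
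In rank one we have $\tr PQPQ=(\tr PQ)^2$. Hence $\cE(\eta_1)=\frac23(\frac1{12}-\frac1{15})\int h^2\,d\sigma_1>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
Put $a=\ell-s\geq0$, $b=\ell+s$ and $S=\sum_kX_k$. By Lemma \ref{proj}, we can take $X_k=L_kP_k$, where $P_k$ is a projection with mean $M_k\leq\frac12I$. By \eqref{beta}, it suffices to prove $\E\tau f(S)\leq\frac12(f(a)+f(b))$ for $f(x)=x^3/(x+c)$ and each $c>0$.

We use a polynomial majorant, as in the classical Chebyshev--Markov method. Put
\[\kappa=\frac{c^3}{(c+a)^2(c+b)^2},\qquad q(x)=\frac{x^3+\kappa(x-a)^2(x-b)^2}{x+c}.\]
The numerator vanishes at $-c$, so $q$ is a cubic polynomial. On $[0,\infty)$ we have $q\geq f$, with equality exactly at $a$ and $b$. The coefficients of $x^3$ and $x^2$ in $q$ are $\kappa>0$ and $1-\kappa(c+2a+2b)\geq0$, so $q$ is convex on $[0,\infty)$. Since $ab\leq\ell^2$ and $a+b=2\ell$,
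\begin{equation}\label{qzero}
q(0)=c^2\left(\frac{ab}{ab+2\ell c+c^2}\right)^2\leq\frac{c^2\ell^4}{(\ell+c)^4}\leq f(\ell)\leq q(\ell).
\end{equation}

Let $T=\E S$ and $Y=S-T$. Then $0\leq T\leq\ell I$, and
\[\E\tau q(S)=\tau q(T)+\tfrac12\tau\big(q''(T)\,\E Y^2\big)+\kappa\,\E\tau Y^3.\]
Here $\E Y^2=\sum_kL_k^2M_k(I-M_k)\leq s^2I$. Since $L_k^2\leq4s^2$, we also have
\[\E\tau Y^3=\sum_kL_k^3\,\tau\big(M_k(I-M_k)(I-2M_k)\big)\leq2s^2\,\tau(\ell I-T).\]
Therefore $\E\tau q(S)\leq\tau\psi(T)$, where
\[\psi(t)=q(t)+\tfrac12s^2q''(t)+2\kappa s^2(\ell-t).\]
This function is convex on $[0,\ell]$, and $\psi(\ell)-\psi(0)=q(\ell)-q(0)+\kappa s^2\ell\geq0$ by \eqref{qzero}. Hence
\[\E\tau f(S)\leq\E\tau q(S)\leq\psi(\ell)=\tfrac12(q(a)+q(b))=\tfrac12(f(a)+f(b)).\]

Tensor products of Pauli matrices give $N$ anticommuting Hermitian unitaries in dimension $2^{\lfloor N/2\rfloor}$. For the matrices in the statement, $(S-\ell I)^2=s^2I$ and $\E S=\ell I$, so equality holds.
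\end{proof}

This proof shows that equality forces the spectrum of $S$ to lie in $\{a,b\}$. Taking $n=N=2$ and $\alpha=\frac12$, we see that Theorem \ref{haar} would be false without identical distributions.

\begin{proof}[Proof of Theorem \ref{excess}]
Define $\rho(\alpha)=\gamma(\alpha)/(2\alpha^2(1-\alpha)^2)$. The lower bound on $K_p(N,\alpha)$ follows from Lemma \ref{expand}, applied to identically distributed projections with mean $\alpha I$, by taking the supremum over their law.

For the upper bound, Lemma \ref{proj} reduces us to $S=\sum_kP_k$, with $P_k$, $Y$ and $\delta$ as in Lemma \ref{expand}. Let $D=N\alpha I-\E S$. Then $0\leq D\leq N\alpha I$, $\tau D=\delta$ and $S+D=N\alpha I+Y$. For $0\leq t\leq1$, Lemma \ref{standard} gives
\[\frac d{dt}\E\tau(S+tD)^p\geq p\,\tau\big(D(\E S+tD)^{p-1}\big)\geq p(tN\alpha)^{p-1}\delta.\]
So $\E\tau S^p\leq\E\tau(N\alpha I+Y)^p-(N\alpha)^{p-1}\delta$. Let $\mu$ be the average of the laws of the $P_k$. Its mean is $\alpha I-D/N$, and $\|D/N\|_2\leq(\delta/N)^{1/2}\leq\delta+1/N$. By Lemma \ref{robust},
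\[\sum_{j<k}\E\|[P_j,P_k]\|_2^2\leq\frac{N^2}2\cE(\mu)\leq\frac{N^2}2\gamma(\alpha)+C(N^2\delta+N).\]
Lemma \ref{expand} now gives the asserted upper bound with the extra terms $CN^{p-2}\delta-(N\alpha)^{p-1}\delta$, whose sum is at most zero for large $N$.

It remains to study $\gamma$. The map $P\mapsto I-P$ shows that $\gamma(\alpha)=\gamma(1-\alpha)$, so assume that $\alpha=\beta\leq\frac12$. Lemma \ref{invariant}, with ranks $\lfloor n\alpha\rfloor$ and $\lceil n\alpha\rceil$ and $n\to\infty$, gives $\rho(\alpha)\geq1$. If $P,Q$ are independent with law $\mu$ and mean $\alpha I$, then $\E\|PQP-\alpha P\|_2^2=\E\tau(PQPQ)-\alpha^3$. Hence
\begin{equation}\label{defect}
\cE(\mu)=2\alpha^2(1-\alpha)-2\,\E\|PQP-\alpha P\|_2^2,
\end{equation}
and $\rho(\alpha)\leq\frac1{1-\alpha}$. The relation $PQP=\alpha P$ is familiar from equi-isoclinic subspaces \cite{LS} and mutually unbiased measurements \cite{TFR}.

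\emph{Proof of (1).} It suffices to find, for every $R$, projections $Q_1,\ldots,Q_R$ in a finite dimensional $C^*$-algebra with a tracial state such that
\begin{equation}\label{iso}
\tau(Q_k)=\alpha,\qquad Q_jQ_kQ_j=\alpha Q_j\quad(j<k).
\end{equation}
Indeed, the uniform law on them has $\cE=2\alpha^2(1-\alpha)(1-1/R)$, and its mean $M$ satisfies $\|M-\alpha I\|_2^2=\alpha(1-\alpha)/R$. We can then let $R\to\infty$ in Lemma \ref{robust}.

Suppose that $1/\alpha=d$ is an integer. Let $U$ and $V$ be the $d\times d$ clock and shift matrices, and put $W_k=U^{\otimes(k-1)}\otimes V\otimes I^{\otimes(R-k)}$. Then $W_k^d=I$ and $W_jW_k=\omega W_kW_j$ for $j<k$, where $\omega$ is a primitive $d$th root of unity. The projections $Q_k=\frac1d\sum_{i=0}^{d-1}W_k^i$ satisfy \eqref{iso}, since $\tau(W_k^i)=0$ and $Q_jW_k^iQ_j=0$ for $0<i<d$.

Suppose that $1/\alpha=4\cos^2(\pi/m)$, and take $e_k$ from Lemma \ref{jones}. The number $z=1+\exp(2\pi i/m)$ satisfies $|z|^2=z+\bar z=1/\alpha$, and the elements $g_k=ze_k-I$ are unitary. These are Jones's braid generators. We conjugate by them successively, as in the braidable sequences of \cite{GK}:
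\[Q_1=e_1,\qquad Q_k=g_kQ_{k-1}g_k^*.\]
Each $Q_k$ has trace $\alpha$ and lies in the algebra generated by $e_1,\ldots,e_k$. We claim that $e_{k+1}Q_ke_{k+1}=\alpha e_{k+1}$. This holds for $k=1$. If it holds for $k-1$, then
\[Q_k=e_k-ze_kQ_{k-1}-\bar zQ_{k-1}e_k+Q_{k-1}.\]
Since $e_{k+1}$ commutes with $Q_{k-1}$, it follows that
\[e_{k+1}Q_ke_{k+1}=\alpha e_{k+1}+(1-\alpha z-\alpha\bar z)Q_{k-1}e_{k+1}=\alpha e_{k+1}.\]
This proves the claim. Consequently $\|Q_ke_{k+1}Q_k-\alpha Q_k\|_2^2=\alpha^3-2\alpha^3+\alpha^3=0$. Thus $Q_kg_{k+1}Q_k=(\alpha z-1)Q_k$, and
\[Q_kQ_{k+1}Q_k=|\alpha z-1|^2Q_k=\alpha Q_k.\]
Conjugating by $g_{k+2},g_{k+3},\ldots$, all of which commute with $Q_k$, gives \eqref{iso}.

\emph{Proof of (2).} Suppose that $\alpha<\frac12$ and $\gamma(\alpha)=2\alpha^2(1-\alpha)$. Take a sequence of laws approaching this supremum. Three independent samples from each law define a tracial state $\E\circ\tau$ on the universal unital $C^*$-algebra generated by three projections. Pass to a weak$^*$ limit point and its GNS representation. By \eqref{defect}, we obtain projections $P_1,P_2,P_3$ and a faithful tracial state $\tau$ such that, for $i\neq j$,
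\[P_iP_jP_i=\alpha P_i,\qquad\tau(P_i)=\alpha,\qquad\tau(P_1P_2P_3)=\alpha^3.\]
Since $(P_1-P_2)^2P_i=(1-\alpha)P_i$ for $i=1,2$, the element
\[Z=I-\frac{(P_1-P_2)^2}{1-\alpha}\]
is a projection, namely the Jones--Wenzl projection of the pair. We have $\tau(Z)=1-2\alpha>0$ and $\tau(ZP_3)=\alpha\tau(Z)$. Hence $\|P_3ZP_3\|=\|ZP_3Z\|\geq\alpha$. On the other hand, $\|P_iP_j\|=\sqrt\alpha$ for $i\neq j$, so
\begin{align*}
(1-\alpha)P_3ZP_3&=(1-3\alpha)P_3+P_3P_1P_2P_3+P_3P_2P_1P_3\\
&\leq(1-3\alpha+2\alpha^{3/2})P_3.
\end{align*}
Therefore $\alpha(1-\alpha)\leq1-3\alpha+2\alpha^{3/2}$. With $x=\sqrt\alpha$, this reads
\[(1-x)(x^3+3x^2-x-1)\leq0.\]
The cubic is increasing on $[\frac12,1]$ and positive at $x=0.678$. Hence $\alpha<0.678^2<0.46$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{BFG} D.~Bilyk, D.~Ferizovi\'c, A.~Glazyrin, R.~Matzke, J.~Park and O.~Vlasiuk, \emph{Potential theory with multivariate kernels}, arXiv:2104.03410.
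\bibitem{Bo} M.~T.~Boedihardjo, \emph{Maximum moments of sum of independent random matrices}, arXiv:1510.01623.
\bibitem{Ca} E.~Carlen, \emph{Trace inequalities and quantum entropy: an introductory course}, Contemp. Math. \textbf{529} (2010), 73--140.
\bibitem{GK} R.~Gohm and C.~K\"ostler, \emph{Noncommutative independence from the braid group $\mathbb{B}_\infty$}, Comm. Math. Phys. \textbf{289} (2009), 435--482.
\bibitem{He} O.~Hein\"avaara, \emph{Convolution comparison measures}, arXiv:2602.10373.
\bibitem{Jo} V.~F.~R.~Jones, \emph{Index for subfactors}, Invent. Math. \textbf{72} (1983), 1--25.
\bibitem{KM} R.~Kumar and R.~Meka, \emph{A non-commutative binomial theorem, extensions, and applications}, arXiv:2611.33774.
\bibitem{LS} P.~W.~H.~Lemmens and J.~J.~Seidel, \emph{Equi-isoclinic subspaces of Euclidean spaces}, Indag. Math. \textbf{35} (1973), 98--107.
\bibitem{TFR} A.~Tavakoli, M.~Farkas, D.~Rosset, J.-D.~Bancal and J.~Kaniewski, \emph{Mutually unbiased bases and symmetric informationally complete measurements in Bell experiments}, Sci. Adv. \textbf{7} (2021), eabc3847.
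\end{thebibliography}
\end{document}
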